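# Clustering for the Earth Mover's Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $k$-median problem for $n$ probability distributions under the earth mover's distance, where the centers may be arbitrary distributions. Suppose the ground metric has $N$ points, doubling dimension $d$ and spread $\Delta$. We show that a uniform sample of $\mathcal O_{\epsilon,d}(\log\log\Delta)$ inputs determines a constant number of candidates, one of which is a $(1+\epsilon)$-approximate 1-median with probability at least $1/2$. This yields a randomized $(1+\epsilon)$-approximation algorithm for the $k$-median problem with running time $nN^{\mathcal O(1)}(\log\Delta)^{\mathcal O_{\epsilon,d}(k\log 2k)}$. For polynomial spread, as in the case of images, the time is $f(k,\epsilon,d)\,nN^{\mathcal O(1)}$. The dependence of the sample size on $\Delta$ is optimal, already for some ground metrics of doubling dimension 3. For fixed $k$ we also obtain randomized polynomial time approximation schemes over every finite ground metric, and for Wasserstein $k$-means of finitely supported distributions in Euclidean spaces of arbitrary dimension.

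## 1 Introduction

Images, documents and point clouds are commonly represented as probability distributions on a ground space that has a geometry of its own. The earth mover's distance (EMD) takes this geometry into account: it is the minimum cost of transporting one distribution onto another [21]. Clustering under transport distances is widely used [16, 22], usually by heuristics in the style of Lloyd's algorithm.

Ackermann, Blömer and Sohler [3] gave a general route to approximation guarantees. If a small uniform sample suffices to approximate the 1-median, then the $k$-median problem has an approximation scheme whose running time is linear in the number of inputs. They verified this *sampling property* for points in doubling metrics, and for distributions with probabilities bounded away from zero under the Kullback–Leibler divergence. They asked which other dissimilarity measures have it.

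We answer this question for *distributions on* a doubling metric. Their doubling theorem is of little help here. The distributions on $N$ points form a space of dimension $N-1$, so it gives a sample size at least linear in $N$ and a running time exponential in $N$. We show that the correct sample size is doubly logarithmic in the spread of the ground metric.

### 1.1 Related work.

The algorithm of [3] goes back to Kumar, Sabharwal and Sen [14]. Sampling results have since been obtained for other measures, including discrete Fréchet and Hausdorff distances with centers of bounded complexity [18] and the $\ell_1$ metric [8]. Abbasi et al. [1] gave parameterized approximation schemes for metrics of bounded scatter dimension. Even planar EMD does not embed into $\ell_1$ with constant distortion [17], so results for $\ell_1$ do not transfer by embedding.

For $k=1$ our problem is the Wasserstein barycenter problem [4], which is a linear program on a finite ground metric. With free support and squared Euclidean cost, it is solvable in polynomial time in fixed dimension [5] and is $\mathcal{NP}$-hard in general [6]. Izzo, Silwal and Zhou [13] constructed coresets whose size is polynomial in the support size. Dvinskikh [10] analyzed stochastic mirror descent for barycenters with additive error. We use the same optimization method.

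For $k\geq2$, constant factors follow by restricting the centers to the inputs and running a metric $k$-median algorithm, such as the recent one in [20]. We are not aware of an earlier polynomial time approximation scheme, even for $k=2$ and histograms on a planar grid.

### 1.2 The $k$-median problem for distributions.

Let $(X,\rho)$ be a metric space and let $p\ge1$ be fixed. For distributions $\mu,\nu$ on $X$ let

$$\mathrm D(\mu,\nu)=\mathrm W_p^p(\mu,\nu)=\min_\pi\sum_{x,y}\pi(x,y)\rho(x,y)^p,$$

where $\pi$ ranges over the couplings of $\mu$ and $\nu$. The EMD is $\mathrm W=\mathrm W_1$. Given a set $P$ of $n$ distributions, we seek distributions $\nu_1,\dots,\nu_k$ on $X$ minimizing $\sum_{\mu\in P}\min_j\mathrm D(\mu,\nu_j)$. The minimum is $opt_k(P)$. We write $\mathrm E_\mu$ for the average over $\mu\in P$, and $\phi=opt_1(P)/n$.

The *doubling dimension* of $X$ is at most $d$ if every subset can be covered by $2^d$ sets of at most half its diameter [11]. The *spread* is the ratio of the largest to the smallest nonzero distance. Throughout, $d\ge1$ and $\Delta\ge16$ are upper bounds on these two quantities.

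We use the general form of the sampling property [3, Property 4.1]. The measure D has the *$[\gamma,\delta]$-sampling property with sample size $m$ and list size $\tau$* if some procedure maps $m$ independent uniform samples from any input $P$ to at most $\tau$ centers, one of which has cost at most $(1+\gamma)opt_1(P)$ with probability at least $1-\delta$.

Running times count operations on real numbers. We suppress the polynomial dependence on bit lengths that comes from linear programming.

### 1.3 Our results.

**Theorem 1.1.** *For every $\epsilon\in(0,1)$ and $d$ there is a constant $K=K(\epsilon,d)$ such that the following holds for the EMD over any $N$-point metric of doubling dimension at most $d$ and spread at most $\Delta$.*

*a) The $[\epsilon,\frac12]$-sampling property holds with sample size $K\log\log\Delta$ and list size $K$.*

*b) A $(1+\epsilon)$-approximate $k$-median solution can be computed, with probability at least $\frac12$, in time*

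$$n\,N^{\mathcal O(1)}(\log\Delta)^{Kk\log 2k}.$$

*The exponent of $N$ is an absolute constant.*

No lower bound on the probabilities is assumed. Since $(\log_2\Delta)^a\le a^a\Delta$, the time is $f(k,\epsilon,d)\,nN^{\mathcal O(1)}$ whenever $\Delta\le N^{\mathcal O(1)}$. The order of the sample size cannot be improved.

**Theorem 1.2.** *For every sufficiently large $\Delta$ there is a finite metric of doubling dimension at most 3 and spread at most $\Delta$ with the following property. If its EMD has the $[\frac14,\frac12]$-sampling property with sample size $m$ and list size $\tau$, then $m+\log\tau=\Omega(\log\log\Delta)$.*

### 1.4 New clustering algorithms.

The method also covers sparse inputs, and a simpler variant of it needs no assumption on the dimension.

**Theorem 1.3.** *The following problems have $(1+\epsilon)$-approximation algorithms with success probability at least $\frac12$.*

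*a) $k$-median under the Euclidean EMD, for inputs with at most $s$ atoms in $\{1,\dots,\Delta\}^d$ and arbitrary center distributions on $\mathbb R^d$, in time $n\,s^{\mathcal O(1)}(\log\Delta)^{\mathcal O_{\epsilon,d}(k\log2k)}$.*

*b) $k$-median under $\mathrm W_p^p$ over any metric with $N\geq2$ points, in time $nN^{\mathcal O_{\epsilon,p}(k\log2k)}$.*

*c) Wasserstein $k$-means, that is, $\mathrm D=\mathrm W_2^2$ over Euclidean $\mathbb R^d$, for inputs with at most $s\geq2$ atoms and arbitrary center distributions, in time $n\,d^{\mathcal O(1)}s^{\mathcal O_\epsilon(k\log2k)}$.*

### 1.5 Our techniques.

We start from one sampled input and learn a correction to it. The correction is a mixture of local moves, found by entropic mirror descent. The number of samples is governed by the relative entropy of a good mixture with respect to a prior. The uniform prior on moves between pairs of points gives $\log N$. Our task is to construct moves and a prior that give $\log\log\Delta$.

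We argue in the dual, where each input has a Lipschitz potential and feasibility means that the potentials balance. For each ball we construct a small *dictionary* of moves. Either the potentials can be balanced on the ball by a small perturbation, or one move in the dictionary detects the obstruction. A first sample assigns a budget to each ball. At an optimum of the budgeted problem, the obstructed balls carry little of a typical input's transport. We then glue the local perturbations into a nearly feasible dual solution of nearly the same value.

The gluing is modeled on Lipschitz truncation [2] and on Whitney-type partitions of unity in metric spaces [15]. Those methods lose a constant factor in the Lipschitz bound. The dictionary is what allows us to lose only $1+\epsilon$.

### 1.6 Organization.

Section 2 reduces clustering to an estimation problem. Section 3 solves this problem for doubling metrics and proves the lower bound. Section 4 proves Theorem 1.3 and discusses limitations.

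## 2 Algorithm for sampleable transport distances

### 2.1 Sampling and pruning.

Algorithm Cluster of [3] has a parameter $\alpha$. A call draws $\lceil2m/\alpha\rceil$ of the remaining inputs and runs the sampling procedure on every subsequence of length $m$. It recursively tries each resulting candidate as the next center. One further recursive call discards the half of the remaining inputs that is closest to the centers already chosen. The best solution found is returned.

**Theorem 2.1** ([3, Theorem 2.2 and Section 4 of the conference version]). *Under the $[\gamma,\delta]$-sampling property and for $\alpha<\frac1{4k}$, algorithm Cluster returns a solution of cost at most $(1+8\alpha k^2)(1+\gamma)opt_k(P)$ with probability at least $(\frac{1-\delta}5)^k$.*

The property is used only for subsets of the input. The procedure may depend on the order of its samples, because the first $m$ draws that fall into a given subset are independent and uniform in it. Since our $m$ is not constant, we need the running time explicitly.

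**Corollary 2.1.** *Suppose the $[\frac\epsilon3,\frac12]$-sampling property holds, and that the procedure and one evaluation of* D *each take time at most $t$. Then a $(1+\epsilon)$-approximation is found with probability at least $\frac12$ in time $n\,t\,\tau^{\mathcal O(k)}(2k/\epsilon)^{\mathcal O(km)}$.*

*Proof.* Take $\alpha=\epsilon/(16k^2)$. A call creates at most $c=\tau(3e/\alpha)^m$ candidates. With $l$ centers left to choose, the running time satisfies

$$T(n,l)\le cT(n,l-1)+T(n/2,l)+An,\qquad A=\mathcal O(ckt).$$

By induction, $T(n,l)\le An(4c)^l$. Repeat the algorithm $10^k$ times. □

### 2.2 Anchors.

An *anchor* for $P$ is a pair $(\mu_0,R)$, where $\mu_0$ is an input and $R>0$ satisfies $\mathrm E_\mu\mathrm D(\mu,\mu_0)\le R$. In particular $\phi\le R$. An *estimator of accuracy $\gamma$* receives an anchor and $m$ uniform samples, and returns a center $\nu$ with

$$\Pr\big[\mathrm E_\mu\mathrm D(\mu,\nu)\le\phi+\gamma R\big]\ge\tfrac34 .$$

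Since $\mathrm W_p$ is a metric, for every $\theta>0$ there is a constant $C_\theta=C_{\theta,p}$ with

$$\mathrm D(\mu,\nu')\le(1+\theta)\mathrm D(\mu,\nu)+C_\theta\mathrm D(\nu,\nu').\tag{2.1}$$

The next lemma is a version of the usual device of guessing the scale from a sample, as in [14].

**Lemma 2.1.** *An estimator of accuracy $\gamma/(12\cdot2^p)$ with $m$ samples gives the $[\gamma,\frac12]$-sampling property with sample size $m+\mathcal O_{\gamma,p}(1)$ and list size $\mathcal O_{\gamma,p}(1)$.*

*Proof.* Draw $\mu_0$ and put it on the list. If $\phi=0$, it is optimal. Otherwise let $\nu^*$ be an optimal center. With probability at least $0.9$ we have $\mathrm D(\mu_0,\nu^*)\le10\phi$. Then $R_0=\mathrm E_\mu\mathrm D(\mu,\mu_0)$ is at most $6\cdot2^p\phi$.

Let $\beta$ be the fraction of inputs with $\mathrm D(\mu,\mu_0)>\gamma\phi/3$. Applying (2.1) to these inputs gives

$$R_0\le\gamma\phi/3+(1+\gamma/3)\phi+10\beta C_{\gamma/3}\phi .$$

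So if $\beta\le\beta_0=\gamma/(30C_{\gamma/3})$, then $\mu_0$ is a $(1+\gamma)$-approximation.

Now suppose $\beta>\beta_0$. Draw $l=\lceil3/\beta_0\rceil$ more inputs, and let $S$ be the sum of their dissimilarities to $\mu_0$. With probability at least $0.85$,

$$\gamma R_0/(18\cdot2^p)\le\gamma\phi/3\le S\le10\,lR_0 .$$

Hence one of constantly many values $R=2^jS$ lies in $[R_0,2R_0]$. Run the estimator on fresh samples for each of these values and add the results to the list. All runs may share the same $m$ samples. The total failure probability is at most $0.1+0.15+0.25$. □

### 2.3 Learning a mixture.

We use the standard guarantee for stochastic entropic mirror descent; see [19].

**Lemma 2.2.** *Let $F_\mu$, $\mu\in P$, be convex functions on a probability simplex, with subgradients of $\ell_\infty$-norm at most $L$. Given a prior $a^0$, a bound $H$ and $m$ uniform samples, one can compute a point $\bar a$ with $m$ subgradient evaluations such that the expectation of $\mathrm E_\mu F_\mu(\bar a)$ is at most*

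$$\mathrm E_\mu F_\mu(a^*)+L\sqrt{2H/m}$$

*for every $a^*$ with $\sum_ja_j^*\ln(a_j^*/a_j^0)\le H$.*

## 3 Sampling for the earth mover's distance over doubling metrics

In Sections 3.1–3.4 all nonzero distances of $X$ lie in $[1,\Delta]$, and $P$ may contain repetitions. We fix an anchor $(\mu_0,R)$ and a parameter $\eta\in(0,\frac1{10})$. The letter $C$ denotes constants of size $2^{\mathcal O(d)}$ that do not depend on $\eta$. Its value may change between occurrences.

Write $\langle f,z\rangle=\sum_xf(x)z(x)$. For a signed measure $z$ of total mass zero, let $\|z\|$ be the maximum of $\langle f,z\rangle$ over 1-Lipschitz functions $f$. Kantorovich duality states that $\mathrm W(\mu,\nu)=\|\mu-\nu\|$. For a signed measure $c$ of total mass one, put

$$\mathrm{pen}(c)=\min_\nu\|c-\nu\|=\max\big\{-\langle h,c\rangle: h\ge0,\ h\text{ is 1-Lipschitz}\big\},\tag{3.1}$$

where $\nu$ ranges over the probability distributions. The second equality follows from the minimax theorem and $\min_\nu\langle h,\nu\rangle=\min h$. We will minimize

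$$\Phi(c)=\mathrm E_\mu\|c-\mu\|+\mathrm{pen}(c).$$

By the triangle inequality, a distribution $\nu$ nearest to $c$ satisfies $\mathrm E_\mu\mathrm W(\mu,\nu)\le\Phi(c)$.

### 3.1 Cells and dictionaries.

For each power of two $r\in[\frac1{64},16\Delta/\eta]$, fix a maximal set of points with pairwise distances greater than $r$. There are $J=\mathcal O(\log(\Delta/\eta))$ such radii. A *cell* $Q=(y_Q,r_Q)$ consists of a radius $r_Q$ and a point $y_Q$ of the corresponding set. Let $U_Q$ be the closed ball of radius $10r_Q$ about $y_Q$. Fix a partition of $U_Q$ into at most $\ell=\eta^{-\mathcal O(d)}$ nonempty *parts* of diameter at most $\eta r_Q/4$.

A *dual family* consists of 1-Lipschitz functions $f_\mu$, $\mu\in P$, and a 1-Lipschitz function $h\ge0$ with $\langle h,\mu_0\rangle\le R$. Its *imbalance* is

$$g=\mathrm E_\mu f_\mu-h.$$

**Definition 3.1.** *A cell $Q$ is* good *for a dual family if there are 1-Lipschitz functions $f_\mu^Q$ and $h^Q\ge0$ on $U_Q$ such that*

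*a) $|f_\mu^Q-f_\mu|\le\eta r_Q$ for all $\mu$, and $|h^Q-h|\le\eta r_Q$;*

*b) $\mathrm E_\mu f_\mu^Q-h^Q$ is $\eta$-Lipschitz;*

*c) $\langle h^Q\mathbf 1_E,\mu_0\rangle\le(1+\eta)\langle h\mathbf 1_E,\mu_0\rangle+\eta R/N$ for every part $E$.*

*Otherwise $Q$ is* bad.

If $|U_Q|=1$, the original functions show that $Q$ is good. If $r_Q\ge\Delta/\eta$, the constant functions $f_\mu(y_Q)$ and $\min h$ do so.

**Lemma 3.1.** (dictionary) *For every cell $Q$ there is a nonempty set $Z_Q$ of at most $(\log\Delta)^{\mathcal O_{\eta,d}(1)}$ signed measures, each of mass zero and norm at most 1, with the following property. Whenever $Q$ is bad for a dual family, some $z\in Z_Q$ satisfies*

$$\langle g,z\rangle\le-\eta/4.$$

*The set can be computed from $X,\mu_0,R,\eta$ in time $N^{\mathcal O(1)}(\log\Delta)^{\mathcal O_{\eta,d}(1)}$.*

*Proof.* Write $r=r_Q$ and $y=y_Q$, and choose a point $e_i$ in each part $E_i$. All functions in this proof are restricted to $U_Q$. We classify dual families into few *types*.

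The *shape* of a 1-Lipschitz function $f$ is the integer vector $\sigma$ with

$$\sigma_i=\big\lfloor4(f(e_i)-f(y))/(\eta r)\big\rfloor.$$

There are $S\le(82/\eta)^\ell$ shapes. Let $\mathcal L_\sigma$ be the polytope of 1-Lipschitz functions $u$ with $u(y)=0$ and $4u(e_i)/(\eta r)\in[\sigma_i,\sigma_i+1]$ for all $i$. Two of its members differ by at most $\eta r/4$ at each $e_i$, and hence by at most $\eta r$ everywhere.

Let $\lambda_\sigma$ be the fraction of inputs for which $f_\mu$ has shape $\sigma$. Round it down to a multiple $\hat\lambda_\sigma$ of $\eta/(4S)$. Then $\|\lambda-\hat\lambda\|_1\le\eta/4$.

Next we assign a polytope $\mathcal H$ to $h$.

- Suppose $h(y)>20r$. Take $\mathcal H=\mathcal L_\sigma$, where $\sigma$ is the shape of $h$. Here $h\ge10r$ on $U_Q$. So for every $u\in\mathcal H$, the function $h^Q=h(y)+u$ is nonnegative and meets the requirements on $h^Q$ in (a) and (c).

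- Suppose $h(y)\le20r$, so that $0\le h\le30r$. Let $T_i$ be the least number of the form $(1+\eta)^j\eta R/N$, with integer $j\ge0$, that is at least $\langle h\mathbf 1_{E_i},\mu_0\rangle$. Let $\mathcal H$ consist of the 1-Lipschitz functions $u\ge0$ that satisfy, for all $i$,
$$0\le 4u(e_i)/(\eta r)-\lfloor4h(e_i)/(\eta r)\rfloor\le1,\qquad\langle u\mathbf 1_{E_i},\mu_0\rangle\le T_i .$$
Then $h\in\mathcal H$, and every $h^Q\in\mathcal H$ meets the requirements in (a) and (c).

The type of the family is $(\hat\lambda,\mathcal H)$. Since $\langle h,\mu_0\rangle\le R$, each $T_i$ has $\mathcal O(\eta^{-1}\log(N/\eta))$ possible values. Since $N\le(4\Delta)^d$, the number of types is $(\log\Delta)^{\mathcal O_{\eta,d}(1)}$.

For each type consider the polytope $\mathcal G=\sum_\sigma\hat\lambda_\sigma\mathcal L_\sigma-\mathcal H$. Let $\mathcal Z$ be the convex hull of zero and the measures $(\delta_a-\delta_b)/\rho(a,b)$ for distinct $a,b\in U_Q$. By the minimax theorem,

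$$\theta:=\min_{u\in\mathcal G}\mathrm{Lip}(u)=\max_{z\in\mathcal Z}\min_{u\in\mathcal G}\big(-\langle u,z\rangle\big).$$

Compute a maximizer $z$ by linear programming and put it into $Z_Q$.

Now take a dual family of this type. The average of $f_\mu-f_\mu(y)$ over the inputs of shape $\sigma$ lies in $\mathcal L_\sigma$. Hence some $\hat g\in\mathcal G$ has $\mathrm{Lip}(g-\hat g)\le\eta/4$. If $\theta>\eta/2$, this gives $\langle g,z\rangle\le-\eta/4$.

If $\theta\le\eta/2$, write a minimizer as $\sum_\sigma\hat\lambda_\sigma u_\sigma-u$ with $u_\sigma\in\mathcal L_\sigma$ and $u\in\mathcal H$. Put $f_\mu^Q=f_\mu(y)+u_\sigma$ for the inputs of shape $\sigma$, and obtain $h^Q$ from $u$ as above. These functions satisfy (a) and (c), and their imbalance has Lipschitz constant at most $\eta/2+\eta/4$. So $Q$ is good. □

### 3.2 Gluing.

Fix a dual family, and define a local scale

$$t(x)=\max\Big\{\frac1{64},\ \max_{Q\text{ bad}}\Big(8r_Q-\frac{\rho(x,y_Q)}{40}\Big)\Big\}.$$

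This function is $\frac1{40}$-Lipschitz and at most $8\Delta/\eta$. By its definition,

$$t(y_Q)<8r_Q\quad\Longrightarrow\quad Q\text{ is good}.\tag{3.2}$$

Call $Q$ *selected* if $r_Q/2\le t(y_Q)\le3r_Q$. Selected cells are good. For a selected $Q$ and $x\in U_Q$ we have

$$r_Q/4\le t(x)\le4r_Q.\tag{3.3}$$

Together with the doubling property, this shows that each point lies in at most $C$ selected balls $U_Q$.

For selected $Q$ let $\psi_Q(x)=\max\{0,2-\rho(x,y_Q)/r_Q\}$. Given $x$, take the power of two $r$ with $r\le t(x)<2r$, and a cell of radius $r$ centered within distance $r$ of $x$. This cell is selected, so $\sum_Q\psi_Q(x)\ge1$. Thus

$$\chi_Q=\psi_Q\Big/\sum_{Q'}\psi_{Q'}$$

is a partition of unity.

Call an ordered pair $(a,b)$ *near* if $\rho(a,b)\le t(a)$, and *far* otherwise. If the pair is near and $\psi_Q$ is positive at $a$ or $b$, then (3.3) gives $\rho(a,b)\le5r_Q$, so both points lie in $U_Q$. There are at most $C$ such cells, and each has radius between $t(a)/4$ and $4t(a)$. It follows that

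$$|\chi_Q(a)-\chi_Q(b)|\le C\rho(a,b)/r_Q\tag{3.4}$$

for near pairs. In fact (3.4) holds for all pairs. We may assume $\chi_Q(a)>0$, and then a far pair has $\rho(a,b)>r_Q/4$.

**Lemma 3.2.** *Let $u:X\to\mathbb R$ satisfy $|u(a)-u(b)|\le L\rho(a,b)$ for all far pairs. For each selected $Q$, let $u^Q$ be an $L$-Lipschitz function on $U_Q$ with $|u^Q-u|\le2\eta r_Q$. Then $u'=\sum_Q\chi_Qu^Q$ is $(L+C\eta)$-Lipschitz.*

*Proof.* By (3.3), $|u'(x)-u(x)|\le8\eta t(x)$. A far pair has $t(a),t(b)\le2\rho(a,b)$, which settles this case. For a near pair, use $\sum_Q\chi_Q=1$ to write

$$u'(a)-u'(b)=\sum_Q\chi_Q(a)\big(u^Q(a)-u^Q(b)\big)+\sum_Q\big(\chi_Q(a)-\chi_Q(b)\big)\big(u^Q(b)-u(b)\big).$$

In absolute value, the first sum is at most $L\rho(a,b)$, and the second is at most $C\eta\rho(a,b)$ by (3.4). □

### 3.3 A near-optimal center within budgets.

For each input $\mu$ fix an optimal coupling $\pi_\mu$ of $\mu_0$ and $\mu$. The *load* of $\mu$ at a cell $Q$ is

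$$w_\mu(Q)=\sum_{(a,b)}\pi_\mu(a,b)\min\{\rho(a,b),r_Q\},$$

where the sum is over the pairs with an endpoint within distance $500r_Q$ of $y_Q$. A pair is counted by at most $C$ cells of each radius, so

$$\mathrm E_\mu\sum_Qw_\mu(Q)\le CJR.\tag{3.5}$$

Let $q(Q)$ be the least nonnegative number such that at most an $\eta$-fraction of the inputs have $w_\mu(Q)>q(Q)$. We call those inputs *heavy* at $Q$.

The following theorem is the core of the paper. Its error term does not depend on the number of scales.

**Theorem 3.1.** *Let $b(Q)\ge0$ be budgets with $\sum_Q\max\{0,q(Q)-b(Q)\}\le\eta R$. Let $\mathcal C$ consist of the signed measures*

$$\mu_0+\sum_Q\sum_{z\in Z_Q}x_{Q,z}\,z\qquad\text{with}\qquad0\le x_{Q,z}\le\frac{b(Q)}{\eta^2},\qquad\sum_{Q,z}x_{Q,z}\le\frac{5R}\eta .$$

*Then $\min_{c\in\mathcal C}\Phi(c)\le\phi+C\eta R$.*

*Proof.* Let $V=\min_{\mathcal C}\Phi\ge0$. Express $\Phi$ as a maximum using Kantorovich duality and (3.1). The functions involved may be bounded by $\Delta$ in absolute value, so the minimax theorem applies. It gives 1-Lipschitz functions $f_\mu$ and $h\ge0$, with imbalance $g$, such that

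$$V=A+\min_{c\in\mathcal C}\langle g,c-\mu_0\rangle,\qquad A=\mathrm E_\mu\langle f_\mu,\mu_0-\mu\rangle-\langle h,\mu_0\rangle .$$

Since $\mu_0\in\mathcal C$, we have $0\le V\le A\le R-\langle h,\mu_0\rangle$. So these functions form a dual family, and

$$\langle g,c-\mu_0\rangle\ge-R\qquad\text{for all }c\in\mathcal C.\tag{3.6}$$

**Claim 3.1.** $\sum_{Q\text{ bad}}q(Q)\le6\eta R$.

*Proof.* Suppose the bad cells have total budget at least $5\eta R$. Then we can distribute a total coefficient of $5R/\eta$ over their detecting measures from Lemma 3.1. This gives $c\in\mathcal C$ with $\langle g,c-\mu_0\rangle\le-5R/4$, contradicting (3.6). The claim now follows from the assumption on the budgets. □

We repair the dual family. Each selected cell $Q$ has functions $f_\mu^Q,h^Q$ as in Definition 3.1. If $|U_Q|=1$, we use the original functions.

If $|U_Q|>1$, then $t(y_Q)\ge r_Q/2\ge\frac1{20}$. So the maximum defining $t(y_Q)$ is attained by a bad cell $\hat Q$. It satisfies $r_Q\le16r_{\hat Q}$ and $\rho(y_Q,y_{\hat Q})\le320r_{\hat Q}$. In particular, $U_Q$ lies within distance $480r_{\hat Q}$ of $y_{\hat Q}$.

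Let $\tilde f_\mu^Q=f_\mu$ if $|U_Q|=1$ or if $\mu$ is heavy at $\hat Q$. Otherwise let $\tilde f_\mu^Q=f_\mu^Q$. Define

$$f_\mu'=\sum_Q\chi_Q\tilde f_\mu^Q,\qquad h'=\sum_Q\chi_Qh^Q,\qquad g'=\mathrm E_\mu f_\mu'-h'.$$

Then $h'\ge0$, and each $f_\mu'$ is $(1+C\eta)$-Lipschitz by Lemma 3.2.

**Claim 3.2.** *$g'$ is $C\eta$-Lipschitz.*

*Proof.* Let $(a,b)$ be far. Take a cell $Q$ with $\rho(a,b)\le r_Q<2\rho(a,b)$ and $\rho(a,y_Q)\le r_Q$. Then $a,b\in U_Q$ and $t(y_Q)<2r_Q$, so $Q$ is good by (3.2). Conditions (a) and (b) give

$$|g(a)-g(b)|\le\eta\rho(a,b)+4\eta r_Q\le9\eta\rho(a,b).$$

For a selected cell $Q$, at most an $\eta$-fraction of the inputs have $\tilde f_\mu^Q\ne f_\mu^Q$. So $\mathrm E_\mu\tilde f_\mu^Q-h^Q$ is $3\eta$-Lipschitz. It is also within $2\eta r_Q$ of $g$. Apply Lemma 3.2 with $u=g$ and $L=9\eta$. □

**Claim 3.3.** $\langle h',\mu_0\rangle\le\langle h,\mu_0\rangle+C\eta R$.

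*Proof.* By (3.4), $\chi_Q$ varies by at most $C\eta$ on a part of $U_Q$. Condition (c) therefore gives

$$\langle\chi_Qh^Q,\mu_0\rangle\le(1+\eta)\big\langle(\chi_Q+C\eta\mathbf 1_{U_Q})h,\mu_0\big\rangle+|U_Q|\,\eta R/N .$$

Sum over the selected cells, using their bounded overlap and $\langle h,\mu_0\rangle\le R$. □

**Claim 3.4.** $|\langle f_\mu'-f_\mu,\mu_0-\mu\rangle|\le C\eta R$ *for every input $\mu$.*

*Proof.* The function $f_\mu'-f_\mu$ is the sum of the terms $v_Q=\chi_Q(f_\mu^Q-f_\mu)$ over the selected cells with $|U_Q|>1$ for which $\mu$ is not heavy at $\hat Q$. Each $v_Q$ is bounded by $\eta r_Q$ and vanishes outside the ball of radius $2r_Q$ about $y_Q$. On $U_Q$ it is $C$-Lipschitz by (3.4). Hence, for all $a,b\in X$,

$$|v_Q(a)-v_Q(b)|\le C\min\{\rho(a,b),r_Q\}\le C\min\{\rho(a,b),r_{\hat Q}\}.$$

The left side vanishes unless $a$ or $b$ lies in $U_Q$. For a given pair this happens for at most $C$ selected cells, and the pair is then counted in $w_\mu(\hat Q)$. Integrate against $\pi_\mu$ and group the terms by $\hat Q$. The result is at most $C$ times the sum of $w_\mu(\hat Q)$ over the bad cells at which $\mu$ is not heavy. Each such load is at most $q(\hat Q)$, so Claim 3.1 applies. □

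*Proof of Theorem 3.1 (continued).* Let $\nu^*$ be an optimal center. Then $\|\nu^*-\mu_0\|\le\phi+R\le2R$. Using $h'\ge0$ and Claims 3.2–3.4, we obtain

$$\begin{aligned}(1+C\eta)\phi&\ge\mathrm E_\mu\langle f_\mu',\nu^*-\mu\rangle\\&=\langle g',\nu^*-\mu_0\rangle+\langle h',\nu^*\rangle+\mathrm E_\mu\langle f_\mu',\mu_0-\mu\rangle-\langle h',\mu_0\rangle\\&\ge A-C\eta R.\end{aligned}$$

Since $A\ge V$ and $\phi\le R$, the theorem follows. □

### 3.4 The estimator.

Put $B=5R/\eta$. The estimator has four steps.

1. Compute all dictionaries $Z_Q$.
2. Draw $m_1$ inputs. Let $b(Q)$ be the sum of their loads at $Q$, and let $b_{\rm tot}=\sum_Qb(Q)$. If $b_{\rm tot}=0$, return $\mu_0$.
3. Consider the simplex with one coordinate for each pair $(Q,z)$, $z\in Z_Q$, and one idle coordinate. Define
$$c(a)=\mu_0+B\sum_{Q,z}a_{Q,z}z,\qquad F_\mu(a)=\|c(a)-\mu\|+\mathrm{pen}(c(a)).$$
Give prior weight $\frac12$ to the idle coordinate and $b(Q)/(2|Z_Q|b_{\rm tot})$ to $(Q,z)$. Apply Lemma 2.2 with $m_2$ fresh samples to obtain $\bar a$.
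4. Return a probability distribution nearest to $c(\bar a)$.

**Lemma 3.3.** *For every $\gamma\in(0,1)$ the parameters can be chosen so that this estimator has accuracy $\gamma$, uses $\mathcal O_{\gamma,d}(\log\log\Delta)$ samples, and runs in time $N^{\mathcal O(1)}(\log\Delta)^{\mathcal O_{\gamma,d}(1)}$.*

*Proof.* At least an $\eta$-fraction of the inputs have $w_\mu(Q)\ge q(Q)$. Therefore $\Pr[b(Q)<q(Q)]\le e^{-\eta m_1}$, and (3.5) gives $\sum_Qq(Q)\le CJR/\eta$. Take $m_1=\lceil\eta^{-1}\ln(20CJ/\eta^2)\rceil$. By Markov's inequality, with probability at least $0.9$ we have both

$$\sum_Q\max\{0,q(Q)-b(Q)\}\le\eta R\qquad\text{and}\qquad b_{\rm tot}\le20m_1CJR .$$

Condition on this event. If $b_{\rm tot}=0$, then $\mathcal C=\{\mu_0\}$, and Theorem 3.1 bounds the excess cost of $\mu_0$ by $C\eta R$.

Otherwise Theorem 3.1 gives a point $a^*$ of the simplex with $\Phi(c(a^*))\le\phi+C\eta R$ and $a_{Q,z}^*\le b(Q)/(\eta^2B)$. In every coordinate, the ratio of $a^*$ to the prior is at most

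$$\max\Big\{2,\ \frac{2b_{\rm tot}\max_Q|Z_Q|}{\eta^2B}\Big\}\le(\log\Delta)^{\mathcal O_{\eta,d}(1)} .$$

So Lemma 2.2 applies with $H=\mathcal O_{\eta,d}(\log\log\Delta)$ and $L=2B$. The excess $\mathrm E_\mu\mathrm W(\mu,\nu)-\phi$ of the output $\nu$ is nonnegative, and its expectation is at most

$$C\eta R+\frac{10R}\eta\sqrt{2H/m_2}.$$

Choose $\eta=\gamma/(20C)$, and then $m_2=\mathcal O_{\gamma,d}(\log\log\Delta)$ so that this bound is at most $\gamma R/10$. By Markov's inequality, the total failure probability is at most $0.2$.

There are at most $NJ$ cells. The couplings, the subgradients and the final projection are computed by linear programs of size $N^{\mathcal O(1)}$. Together with Lemma 3.1, this gives the running time. □

Theorem 1.1 follows from Lemma 3.3, Lemma 2.1 and Corollary 2.1.

### 3.5 The sample size is optimal.

We prove Theorem 1.2 by simulating a hard configuration in $\ell_\infty^M$. As in the construction of Andoni, Naor and Neiman for $p>1$ [7], mass travels along wires. For $p=1$ this travel is not free. We make it cheap by superimposing many scales, whose flows mostly cancel.

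**The configuration.** Let $M\ge100$ be a multiple of 4, and let

$$G=\{\pm2e_i:1\le i\le M\}\cup\{-1,1\}^M\subset\mathbb R^M.$$

Distinct points of $G$ have $\ell_\infty$-distance between 1 and 4, and the mean of $G$ is zero.

There are curves $\xi_v:\mathbb R\to\mathbb R^2$ of period 1, one for each $v\in G$, with the following properties.

- At all times, $\|\xi_u-\xi_v\|_\infty\ge\|u-v\|_\infty$.
- If $\|u-v\|_\infty=1$, equality holds at some *meeting time* in $[0,1)$.
- For a power of two $\Lambda$ with $8\le\Lambda=\mathcal O(|G|^3)$, the curves are bounded by $\Lambda$ and are $\Lambda$-Lipschitz, and the meeting times are multiples of $1/\Lambda$.

To obtain them, park the points at $(8,0),(16,0),\dots$, and give each pair at distance 1 its own dyadic time slot. During the slot, $u$ rises to height 8, moves above $v$, descends to height 1, and returns the same way.

**The ground metric.** Put

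$$\Theta=128\Lambda,\qquad T=2\cdot10^4|G|\Theta^2,\qquad r_t=\Theta^t,\qquad H=r_{T+1}.$$

Let $X=\{0,\dots,H\}\times G^T$. Its metric $\rho$ is the $\ell_\infty$-distance between the images under

$$(y,\omega)\mapsto\Big(y,\ \big(r_t\,\xi_{\omega_t}(y/r_{t+1})\big)_{t=1}^T\Big).$$

For fixed $\omega$, each of the $T$ blocks is a $\frac1{128}$-Lipschitz function of $y$. So the points with a fixed $\omega$ form a *wire* on which distances are $|y-y'|$. For any two points and any $t$ we also get

$$r_t\|\omega_t-\omega_t'\|_\infty\le\tfrac{129}{128}\,\rho\big((y,\omega),(y',\omega')\big).\tag{3.7}$$

The spread is at most $H$, and $\log\log H=\mathcal O(M)$.

To bound the dimension, consider a subset of diameter $D>0$. If $r_t>2D$, then $\omega_t$ is constant on the subset by (3.7), so block $t$ is a $\frac1{128}$-Lipschitz function of $y$ there. If $2\Lambda r_t\le D/2$, block $t$ varies by at most $D/2$. At most one index $t$ remains. Halving the ranges of $y$ and of the two coordinates of that block produces 8 sets of diameter at most $D/2$. So the doubling dimension is at most 3.

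**The distributions.** For $v\in G$, for each $t\le T$ and each multiple $y$ of $r_{t+1}$ in $[0,H)$, spread one unit of mass uniformly over $\{(y,\omega):\omega_t=v\}$. The total mass $Z$ does not depend on $v$. Divide by $Z$ to obtain $\mu_v$, and put $\kappa=TH/(\Theta Z)$.

**Lemma 3.4.** *a) If $\|u-v\|_\infty=1$, then $\mathrm W(\mu_u,\mu_v)\le1.01\kappa$.*

*b) For every distribution $\nu$ on $X$ there is $c\in\mathbb R^M$ such that $1.02\,\mathrm W(\mu_v,\nu)\ge\kappa\|v-c\|_\infty$ for all $v\in G$.*

*Proof.* a) We route the unnormalized measures. Mass of scale $t$ moves up its wire to the meeting time of $u$ and $v$ in the current period. It then jumps to the wire obtained by changing $\omega_t$ from $u$ to $v$, and moves down to its original height. A jump has length $r_t$, so all jumps together cost $\sum_t(H/r_{t+1})r_t=TH/\Theta$.

Opposite flows along a wire cancel. On the segment from $y$ to $y+1$ of wire $\omega$, the net flow is

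$$|G|^{-T}\sum_t|G|\,I_t(y)\big(\mathbf 1[\omega_t=u]-\mathbf 1[\omega_t=v]\big),$$

where $I_t(y)\in\{0,1\}$ does not depend on $\omega$. For uniformly random $\omega$, the $T$ summands are independent, have mean zero, and have variance at most $2|G|$. So the flows along all wires cost at most

$$H\sqrt{2|G|T}=TH/(100\Theta).$$

The cost of any flow between two measures bounds the norm of their difference. Dividing by $Z$ proves (a).

b) Define $\Psi(y,\omega)=\sum_tr_t\omega_t\in\mathbb R^M$. Apply (3.7) at the largest index $t$ where two sequences differ. The smaller indices contribute at most $r_t/128$ in total. Hence $\Psi$ is $1.02$-Lipschitz into $\ell_\infty^M$. Since $G$ has mean zero, $\int\Psi\,d\mu_v=\kappa v$. Take $c=\kappa^{-1}\int\Psi\,d\nu$. □

*Proof of Theorem 1.2.* Choose $M$ maximal with $H\le\Delta$, so that $M=\Omega(\log\log\Delta)$. For a uniformly random $\sigma\in\{-1,1\}^M$, let

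$$P_\sigma=\{\mu_{2\sigma_ie_i}:1\le i\le M\}.$$

The center $\mu_\sigma$ has cost at most $1.01\kappa M$ by Lemma 3.4(a).

Consider any center $\nu$, with its vector $c$ from Lemma 3.4(b). Call $i$ *wrong* if $\sigma_ic_i\le0$. A wrong index has $\|2\sigma_ie_i-c\|_\infty\ge2$. For all but at most one index, this distance is at least $\max\{2-\|c\|_\infty,\|c\|_\infty\}\ge1$. So if $w$ indices are wrong, $\nu$ has cost at least $\kappa(M-1+w)/1.02$. A $\frac54$-approximation must therefore have $w\le0.3M$.

Suppose $m\le M/4$. Given the sample, at least $3M/4$ signs are still independent and uniform. By Hoeffding's inequality, a candidate determined by the sample has $w\le0.3M$ with probability at most $e^{-M/100}$. Success with probability $\frac12$ on every $P_\sigma$ thus requires $\tau\ge\frac12e^{M/100}$. □

## 4 Generalization and Discussion

### 4.1 Sparse inputs in fixed dimension.

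*Proof of Theorem 1.3(a).* We reduce the estimation problem to a small ground metric. Let $A$ be the support of $\mu_0$, let $\eta<\frac1{10}$, and let $\theta$ be the largest power of two that is at most $\eta/\sqrt d$. Let $Y$ consist of $A$ and, for every power of two $r\in[\eta,2\sqrt d\Delta]$, the points of $\theta r\mathbb Z^d$ within distance $2r$ of $A$.

The set $Y$ has $\mathcal O_{\eta,d}(s\log\Delta)$ points, spread $\mathcal O_{\eta,d}(\Delta)$ and doubling dimension $\mathcal O(d)$. Every $x$ with $\eta\le\mathrm{dist}(x,A)\le\sqrt d\Delta$ is within $\eta\,\mathrm{dist}(x,A)$ of $Y$. An atom of an input lies in $A$ or has distance at least 1 from $A$. So rounding an input $\mu$ to $Y$ moves it by at most $\eta\mathrm W(\mu,\mu_0)$.

An optimal center may be assumed to lie in $[1,\Delta]^d$. Suppose it has mass at a point $x$ whose distance from some $a\in A$ is $u\in(0,\eta)$. Move a $(1-u/\eta)$-fraction of this mass to $a$, and the rest to $a+(\eta/u)(x-a)$. The expected distance to $a$ is unchanged. The expected distance to any other integer point grows by at most $2\eta$, hence by a factor of at most $1+3\eta$.

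The modified center is within distance $3R$ of $\mu_0$, so rounding it to $Y$ moves it by at most $3\eta R$. Thus passing to $Y$ loses only $\mathcal O(\eta R)$, and $(\mu_0,2R)$ is an anchor for the rounded inputs. Apply Lemma 3.3 to the rounded samples, and then Lemma 2.1 and Corollary 2.1. □

### 4.2 Arbitrary ground metrics and exponents.

**Lemma 4.1.** *Let $\mathrm D=\mathrm W_p^p$, let $(\mu_0,R)$ be an anchor, and let $Y$ be a finite set containing the support of $\mu_0$. Let $\phi_Y$ be the least average cost of a center supported on $Y$. From $\mathcal O_{\gamma,p}(\log2|Y|)$ samples, one can compute a center of average cost at most $\phi_Y+\gamma R$ with probability at least $\frac78$. For fixed $\gamma$, the time is polynomial in $|Y|$ and the support sizes.*

*Proof.* Put $B=2^pR$. Use the simplex with one idle coordinate and one coordinate for each ordered pair of distinct points $x,y\in Y$. A vector $a$ prescribes moving mass $Ba_{xy}/\rho(x,y)^p$ from $x$ to $y$. Let $\mathcal A$ be the polytope of vectors that remove at most $\mu_0(x)$ from each $x$. For $a\in\mathcal A$, let $\nu(a)$ be the distribution obtained from $\mu_0$ in this way.

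Since $\phi_Y\le R$, an optimal center on $Y$ has dissimilarity at most $B$ from $\mu_0$. So it equals $\nu(a^*)$ for some $a^*\in\mathcal A$.

Given $a,a'\in\mathcal A$, compare the two distributions of destinations of the mass at each $x$. Leave their common part in place and match the rest arbitrarily. From $\rho(y,y')^p\le2^p(\rho(x,y)^p+\rho(x,y')^p)$ we obtain

$$\mathrm D(\nu(a),\nu(a'))\le2^pB\|a-a'\|_1.\tag{4.1}$$

Let $\theta=\gamma/16$ and $L=2^pC_\theta B$. On the whole simplex define

$$F_\mu(a)=\min_{a'\in\mathcal A}\big[\mathrm D(\mu,\nu(a'))+L\|a-a'\|_1\big]+L\min_{a'\in\mathcal A}\|a-a'\|_1 .$$

This function is convex, is $2L$-Lipschitz in $\ell_1$, and is given by linear programs. It satisfies $F_\mu(a^*)\le\mathrm D(\mu,\nu(a^*))$. If $a^\circ$ is a point of $\mathcal A$ nearest to $a$, then (2.1) and (4.1) give

$$\mathrm D(\mu,\nu(a^\circ))\le(1+\theta)F_\mu(a).$$

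Apply Lemma 2.2 with the uniform prior and $H=2\ln(2|Y|)$, and return $\nu(\bar a^\circ)$. The excess over $\phi_Y$ is nonnegative and has expectation at most $\theta R+4L\sqrt{2H/m}$. For the stated sample size this is at most $\gamma R/8$, and Markov's inequality finishes the proof. □

*Proof of Theorem 1.3(b) and (c).* For (b), take $Y=X$ and apply Lemma 2.1 and Corollary 2.1.

For (c), first draw $l=\lceil8/\gamma\rceil$ inputs. Let $Y$ consist of the atoms of $\mu_0$ and all averages of $l$ points, one atom from each drawn input. Then $|Y|\le s+s^l$.

Glue optimal couplings along an optimal center. This gives jointly distributed random points $y$ and $(x_\mu)_{\mu\in P}$, where $x_\mu$ has law $\mu$ and the expectation of $\mathrm E_\mu\|x_\mu-y\|_2^2$ is $\phi$. For each fixed outcome, the mean of $l$ uniformly chosen points $x_\mu$ has expected 1-means cost $1+1/l$ times the optimum [12]. Given the drawn inputs, the law of this mean is supported on $Y$ and is coupled with every $\mu$. Hence the expectation of $\phi_Y-\phi$ is at most $\phi/l\le\gamma R/8$.

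By Markov's inequality, $\phi_Y\le\phi+\gamma R$ with probability at least $\frac78$. Lemma 4.1 now gives an estimator of accuracy $2\gamma$ with $\mathcal O_\gamma(\log s)$ samples and running time $d^{\mathcal O(1)}s^{\mathcal O_\gamma(1)}$. Apply Lemma 2.1 and Corollary 2.1. □

### 4.3 Discussion.

The assumption of bounded dimension in Theorem 1.1 cannot be dropped. The argument of Section 3.5, applied to point masses on $G$ itself, shows that arbitrary $N$-point metrics require $m+\log\tau=\Omega(\log N)$.

Moreover, if all inputs are point masses, optimal centers can be chosen to be point masses. Under Gap-ETH, no $f(k)$-times-polynomial algorithm distinguishes set systems in which $k$ sets cover all elements from those in which any $k$ sets cover at most two thirds [9]. Duplicate the elements until there are at least $10k$, and take them as inputs. Give incident element–set pairs distance 1 and all other pairs distance 2. The optimal cost is at most $n$ in the first case and at least $4n/3-2k>1.1n$ in the second. So, under Gap-ETH, a running time of $f(k,\epsilon)(nN)^{\mathcal O(1)}$ is impossible for general ground metrics, even with spread 2.

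Our results have three limitations. First, the constant $K(\epsilon,d)$ is large: the proof gives $\exp((2^d/\epsilon)^{\mathcal O(d)})$, because the dictionary enumerates distributions of shapes. Second, we prove the general form of the sampling property, and we make no claim about the exact median of the sample. Third, Theorem 1.2 bounds the sample size and not the running time, and its ground metric is not Euclidean. It would be interesting to decide whether a sample of constant size suffices for the earth mover's distance in the plane.
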